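# Fast Attention for Every Kernel: The Critical Degree and the Exact Memory Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Attention with bounded logits can be approximated by replacing its kernel with a polynomial, or by sampling keys. Li showed that sampling is optimal for softmax at constant precision, and left open the case of polynomial precision above logarithmic dimension. We show that for every kernel, and in every dimension $d$ between $\omega(\log n)$ and $n^{o(1)}$, the cost is governed by the error of the best polynomial approximation of degree $\Theta(\log n/\log(d/\log n))$.

For time, this gives a dichotomy under a form of the low-dimensional Orthogonal Vectors hypothesis. At polynomial precision a fixed kernel takes either almost linear or essentially quadratic time. The easy kernels are the entire functions in logarithmic dimension, the entire functions of order zero in polylogarithmic dimension, and the polynomials when every subpolynomial dimension is allowed. The same holds for radial kernels. For softmax, the entry threshold of Alman and Song becomes $B^2=\log n\cdot(\log n/d)^{\omega(1)}$.

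For memory, the answer is exact and unconditional: for every kernel, the smallest summary of the keys and values is a list of moments together with a uniform sample, up to a factor $n^{o(1)}$. All the general lower bounds combine one finite-difference identity with Whitney's theorem.

## 1 Introduction

Attention with a kernel $f$ computes the $n$ averages $\frac1n\sum_j f(\langle q_i,k_j\rangle)v_j$. Softmax attention is a ratio of two such averages with $f=\exp$. Other architectures use other kernels, such as ReLU [WLGK23], and kernel density estimation uses $f(\|q_i-k_j\|^2)$. In each case one wants to know which kernels, dimensions and precisions allow a fast algorithm.

For softmax, two slices of the answer are known. In dimension $O(\log n)$ and at polynomial precision, Alman and Song [AS23] located the threshold at entries of size $\sqrt{\log n}$. At constant precision, Li [Li26] showed that the cost is $\min\{ne^W,n^2\}$ up to subpolynomial factors, where the *spread* $W$ is the largest difference of two logits in a row. Both lower bounds now rest on the low-dimensional Orthogonal Vectors hypothesis (LDOV).

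At polynomial precision in higher dimension, even the order of the threshold was open [Li26, Open Problem 1]. In dimension $\log^2n$, spread $\log n/\log\log n$ was known to be hard, and spread $1$ was not known to be easy or hard. This paper answers that question as a special case of a theorem about all kernels.

### 1.1 Results

We scale the logits into $[-1,1]$ and write $E_g(f)$ for the error of the best uniform approximation of $f$ by a polynomial of degree at most $g$. The kernel may depend on $n$. A dimension is *admissible* if $\omega(\log n)\le d\le n^{o(1)}$. We put
$$\Lambda=\log\frac{d}{\log n},\qquad G=\frac{\log n}{\Lambda},$$
and call $G$ the *critical degree*: there are $n^{t+o(1)}$ monomials of degree at most $tG$. The precision $\varepsilon$ is additive and, except in Theorem E, at least $n^{-O(1)}$. The hypothesis LDOV\* is LDOV for algorithms with short advice and for all large $n$ (Section 2.2).

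**Theorem A (Time, for every kernel).** *Let $d$ be admissible.*

*(i) For every constant $t>0$, attention with kernel $f$ can be computed in time $n^{1+o(1)}\big(n^t+(E_{tG}(f)/\varepsilon)^2\big)$.*

*(ii) Under LDOV\*, for every $\gamma\in(0,1)$ there is $C$, independent of $f$, $d$ and $\varepsilon$, such that every algorithm needs time $n^{1-\gamma}\min\{n,\,E_{CG}(f)/\varepsilon\}$ for all large $n$.*

So the part of a kernel that polynomials of degree $O(G)$ miss has a polynomial cost, whatever algorithm is used. For a kernel that does not depend on $n$, this yields a dichotomy. Call $f$ *easy* in a dimension if precision $n^{-\beta}$ can be reached there in time $O(n^{1+\eta})$ for all $\beta,\eta>0$.

**Theorem B (Fixed kernels).** *Assume LDOV\*. Let $f$ be Hölder continuous and let $\gamma\in(0,1)$.*

*(a) If $f$ is entire, it is easy in dimension $C\log n$ for every $C$. Otherwise, for some $C$, precision $n^{-1-\gamma}$ in dimension $C\log n$ has no $O(n^{2-\gamma})$ algorithm.*

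*(b) If $f$ is entire of order zero, it is easy in dimension $(\log n)^C$ for every $C$. Otherwise, for every $C>1$, some polynomial precision in dimension $(\log n)^C$ has no $O(n^{2-\gamma})$ algorithm.*

*(c) If $f$ is a polynomial, it is easy in every dimension $n^{o(1)}$. Otherwise, in some dimension $n^{o(1)}$, precision $n^{-1-\gamma}$ has no $O(n^{2-\gamma})$ algorithm.*

*The same holds for radial kernels $f(\|q-k\|^2)$ on sets of diameter $1$, with each lower bound at some polynomial precision.*

Thus ReLU, sigmoid and softplus are hard already in logarithmic dimension. The exponential, GELU and the Gaussian kernel are easy there, and hard in dimension $(\log n)^{1.01}$.

For softmax with spread $W$ and precision $n^{-\beta}$, where $\beta>0$, define
$$\kappa=\lim\min\Big\{\frac W{\ln n},1\Big\},\qquad \theta=\lim\frac{\log(2+(\log n)/W)}{\Lambda}\in[0,\infty],\qquad \mu=\min\Big\{1,\ \kappa+\frac{2\beta}{1+2\theta}\Big\}.$$
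We assume that the limits exist. Note that $\kappa>0$ forces $\theta=0$.

**Theorem C (Softmax).** *Let $d$ be admissible.*

*(i) Softmax attention can be computed in time $n^{1+\mu+o(1)}$.*

*Under LDOV, for every $\gamma\in(0,1)$ there is $c$ such that the following hold.*

*(ii) If $\theta<\infty$, there is no algorithm with time $O(n^{1+\min\{1,\,\kappa+\beta-c\theta\}-\gamma})$.*

*(iii) Let the logits be $\langle q,k\rangle/d$ with entries in $[-B,B]$, and define $\theta_B$ like $\theta$ with $B^2$ in place of $W$. If $\theta_B=\infty$, every polynomial precision takes time $n^{1+o(1)}$. Otherwise there is no $O(n^{2-\gamma})$ algorithm for $\beta\ge1+c(1+\theta_B)$.*

Part (iii) extends the Alman–Song threshold to every admissible dimension. Parts (i) and (ii) answer both questions of [Li26, Open Problem 1].

- In dimension $(\log n)^C$, spread $(\log n)^{1-a}$ has $\theta=a/(C-1)$. It takes time $O(n^{1+\eta})$ if $a\ge\beta(C-1)/\eta$, and has no $O(n^{2-\gamma})$ algorithm if $0\le a\le(\beta-1)(C-1)/c$. So for fixed $\beta>1$ the threshold lies at $a=\Theta(C-1)$.
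- The dimension also matters for $\beta<1$. Spread $\log n/\log\log n$ is easy in dimension $O(\log n)$, but needs time $n^{1+\beta-o(1)}$ in dimension $(\log n)^{1.01}$.

Next we ask how many bits must be kept about the keys and values in order to answer a later query. This is the size of a compressed KV cache, or of the state of a recurrent replacement for attention.

**Theorem D (The exact memory exponent).** *Let $d$ be admissible. Unconditionally, and up to a factor $n^{o(1)}$ in each direction:*

*(i) for every kernel $f$, the smallest summary has*
$$\Phi=\min\Big\{n,\ \min_{g\ge0}\Big[\binom{d+g}{g}+\Big(\frac{E_g(f)}{\varepsilon}\Big)^2\Big]\Big\}$$
*bits;*

*(ii) for softmax attention, the smallest summary has $n^\mu$ bits.*

The last result replaces LDOV by a hypothesis about satisfiability.

**Theorem E (Bounded entries from CNF-SETH).** *Under CNF-SETH, for every $\gamma\in(0,1)$ there are $C,C'$ such that softmax attention in dimension $d=\lceil(\log n)^C\rceil$, with logits $\langle q,k\rangle/d$, entries in $[-1,1]$ and precision $n^{-C'\log\log n}$, has no $O(n^{2-\gamma})$ algorithm.*

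We do not determine the exact *time* exponent at every precision. For $\theta=0$ it lies between $1+\min\{1,\kappa+\beta\}$ and $1+\min\{1,\kappa+2\beta\}$. The corresponding gap for memory is closed by Theorem D, in favor of $2\beta$.

### 1.2 What is new

The closest general result is due to Alman, Chu, Schild and Song [ACSS20]. They relate kernel sums to polynomial approximation in dimension $\Theta(\log n)$, with lower bounds at precision $2^{-\mathrm{polylog}\,n}$. That precision is too fine to distinguish the Gaussian from kernels with singularities. Alman and Guan [AG24] reach polynomial precision through the inverse of a matrix of kernel values, whose norm must then be estimated for the kernel at hand. Theorems A and B apply to arbitrary kernels at polynomial precision, and they identify the role of the dimension.

For memory, Liberty, Andoni and Kleiner [LAK26] and Chen et al. [CFI+26] study softmax with bounded norms, where coresets of size proportional to $1/\varepsilon$ exist. Theorem D assumes only a bound on the logits and covers every kernel. The hardness in Theorem E was previously known from LDOV [Li26, Theorem B]. From CNF-SETH, the counting argument of [GHS+26] needs precision $2^{-\mathrm{polylog}\,n}$.

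Several ingredients are borrowed. The division of coordinates into blocks is from [Li26]. Lemma 3.2 is a polarization identity, of the kind that Lin, Tegmark and Rolnick [LTR17] use to multiply with neurons. Recovering a vector from noisy Hadamard measurements goes back to Dwork and Yekhanin [DY08]. Li, Wang and Woodruff [LWW21] prove a related sketching bound for $|x|^p$. The new step is to combine these with Whitney's theorem, which turns approximation error into a single finite difference at the loss of an absolute constant.

**Organization.** Section 2 gives the definitions and the imported theorems. Sections 3 to 6 treat general kernels, softmax, memory and satisfiability. Section 7 lists open problems. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Kernel sums and summaries

Logarithms are binary, and a real degree is rounded down. Input numbers are dyadic rationals with at most $\log^2n$ bits. Algorithms are randomized and succeed with probability $2/3$. We use scalar values; vector values cost one run per coordinate.

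**Definition 2.1 (Kernel sums).** A *kernel* is a sequence of functions $f=f_n:[-1,1]\to[-1,1]$ with $|f_n(x)-f_n(y)|\le n^A|x-y|^{1/A}$ for a constant $A$. In the problem $\mathsf{KS}_f(n,d,\varepsilon)$ we are given $n$ queries and $n$ keys of dimension at most $d$, with all logits $\langle q_i,k_j\rangle$ in $[-1,1]$, and values $v_j\in[-1,1]$. We must output every $\frac1n\sum_jf(\langle q_i,k_j\rangle)v_j$ within $\varepsilon$.

For a general kernel, algorithms may take $(\log n)^{O(1)}$ bits of advice, which hold an approximating polynomial. Theorem A(i) also assumes that $f$ can be evaluated to polynomial precision in time $n^{o(1)}$.

*Softmax attention* asks for $\sum_je^{\ell_{ij}}v_j/\sum_je^{\ell_{ij}}$, where the logits $\ell_{ij}=\langle q_i,k_j\rangle$ have spread at most $W$. Its parameters are assumed to be efficiently computable, and no advice is used.

**Definition 2.2 (Summaries).** A *summary of size $s\ge1$* is an encoder and a decoder with shared randomness and unbounded time. The encoder maps the keys and values to $s$ bits. The decoder receives these bits and one query that satisfies the promise on the logits. It must answer within $\varepsilon$ with probability $2/3$.

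### 2.2 Hypotheses

$\mathsf{OV}_{n,D}$ asks whether two lists of $n$ vectors in $\{0,1\}^D$ contain an orthogonal pair.

**Hypothesis 2.3 (LDOV and LDOV\*).** LDOV states that for every $\gamma>0$ there is an integer $c\ge1$ such that $\mathsf{OV}_{n,\lceil c\log n\rceil}$ has no $O(n^{2-\gamma})$ algorithm. LDOV\* also excludes algorithms that take $(\log n)^{O(1)}$ bits of advice and work only for infinitely many $n$.

We use LDOV\* because an arbitrary kernel need not be computable, and may be badly approximable only along a sparse sequence of degrees.

**Hypothesis 2.4 (CNF-SETH).** For every $\gamma>0$ there is $c_0$ such that CNF-SAT with $N$ variables and $N^{c_0}$ clauses has no $O(2^{(1-\gamma)N})$ algorithm.

By Williams' reduction [Wil05], it implies that for every $\gamma>0$ some dimension $D=(\log n)^{O(1)}$ leaves $\mathsf{OV}_{n,D}$ without an $O(n^{2-\gamma})$ algorithm.

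### 2.3 Imported theorems

For $s\in\{-1,1\}^g$ let $\pi(s)=\prod_ts_t$. The $g$-th central difference of $f$, with step $2h$, is
$$\Delta_g(f;x,h)=\sum_s\pi(s)\,f\Big(x+h\sum_ts_t\Big)=\sum_{j=0}^g(-1)^j\binom gjf\big(x+(g-2j)h\big).$$

**Imported Theorem 2.5 (Whitney [Whi57], with Sendov's constant [Sen87]).** *For a continuous $f$ on a compact interval $I$ and $g\ge1$, the error of best approximation on $I$ satisfies*
$$E_{g-1}(f)\le6\sup\{|\Delta_g(f;x,h)|:\ h\ge0,\ [x-gh,x+gh]\subseteq I\}.$$

**Imported Theorem 2.6 (Bernstein; Varga [Var68]).** *A continuous function on a compact interval extends to an entire function if and only if $E_g^{1/g}\to0$. It extends to an entire function of order zero if and only if $\log(1/E_g)/(g\log g)\to\infty$.*

**Imported Theorem 2.7 ([Rub18, Che18], in the form of [Li26, Imported Theorem 2.8]).** *Fix an integer $c\ge1$, $\delta\in(0,1]$ and $\tau\ge4$. For large $n$ there are at most $2n^\delta$ indices $\psi$, a positive integer $T_0=O(\log n)$, and maps $\varphi_\psi,\varphi'$ from $\{0,1\}^{\lceil c\log n\rceil}$ to Boolean vectors of dimension $O(\log n)$, as follows. The number $u_\psi(a,b)=\langle\varphi_\psi(a),\varphi'(b)\rangle/T_0$ lies in $[0,1]$. If $a\perp b$, it equals $1$ for some $\psi$. Otherwise it is at most $1/\tau$ for all $\psi$. All images of $n$ vectors can be computed in time $n^{1+\delta+o(1)}$.*

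**Imported Theorem 2.8 ([Li26, Proposition 3.1]).** *For a query with spread at most $W$, softmax attention over $O(e^W\varepsilon^{-2}\log n)$ uniformly sampled keys is within $\varepsilon$ of the true output with probability $1-n^{-2}$.*

## 3 The critical degree

### 3.1 Moments and samples

Let $R_g=\binom{d+g}g$.

**Proposition 3.1.** *Let $g\le\log n$ and $M=R_g+(E_g(f)/\varepsilon)^2$. Then $\mathsf{KS}_f(n,d,\varepsilon)$ has an algorithm with time $nMd(\log n)^{O(1)}$, apart from the evaluations of $f$, and a summary of size $Md(\log n)^{O(1)}$. If $E_g(f)\le\varepsilon/2$, no evaluations of $f$ are needed.*

*Proof.* Take $p$ of degree at most $g$ with $\|f-p\|_\infty\le E_g+\varepsilon/4$. Its coefficients are bounded by $2^{O(g)}$, so they may be chosen with $O(\log n)$ bits. The kernel sum of $p$ is computed exactly from the $R_g$ moments $\sum_jv_jk_j^\alpha$ with $|\alpha|\le g$. If $E_g\le\varepsilon/2$, this suffices. Otherwise we estimate the kernel sum of $f-p$ from $O((E_g/\varepsilon)^2\log n)$ uniformly sampled keys. By Hoeffding's inequality all $n$ estimates are within $\varepsilon/2$ with high probability. The moments and the sample form the summary. □

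Since $d/G=\Lambda2^\Lambda$, we have $R_{\lfloor tG\rfloor}\le(e(1+d/(tG)))^{tG}=n^{t+o(1)}$. This proves Theorem A(i).

### 3.2 Products from finite differences

**Lemma 3.2 (Product identity).** *For every function $f$ on $[x-gh,x+gh]$ and every $\sigma\in\{-1,0,1\}^g$,*
$$\sum_{s\in\{-1,1\}^g}\pi(s)\,f\Big(x+h\sum_ts_t\sigma_t\Big)=\Delta_g(f;x,h)\prod_t\sigma_t.$$

*Proof.* If some $\sigma_t=0$, flipping $s_t$ pairs the terms off with opposite signs. Otherwise substitute $s_t\sigma_t$ for $s_t$. □

We apply the lemma to tables. Split $a,b\in\{0,1\}^{gw}$ into $g$ blocks of $w$ bits, and let $\sigma_t(a_t,b_t)\in\{-1,0,1\}$ be arbitrary. With $z$ ranging over $\{0,1\}^w$, define
$$q_{a,s}=\big(x,\ (hs_t\sigma_t(a_t,z))_{t,z}\big),\qquad k_b=\big(1,\ (\mathbf 1[z=b_t])_{t,z}\big).\tag{1}$$
These vectors have dimension $1+g2^w$ and inner product $x+h\sum_ts_t\sigma_t(a_t,b_t)$. So $2^g$ kernel sums reveal a sum of products of $g$ tables. Whitney's theorem supplies a point at which the signal is strong.

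**Lemma 3.3.** *If $1\le g\le\log n$ and $E_{g-1}(f)\ge n^{-O(1)}$, there are dyadic $x$ and $h$ of $O(\log n)$ bits with $|x|+gh\le1$ and $|\Delta_g(f;x,h)|\ge E_{g-1}(f)/8$.*

*Proof.* Imported Theorem 2.5 gives real $x,h$ with $|\Delta_g|\ge E_{g-1}/7$. Round both toward zero to $b$ binary places. This changes $\Delta_g$ by at most $2^gn^A((g+1)2^{-b})^{1/A}$, which is below $E_{g-1}/56$ for some $b=O(\log n)$. □

**Proposition 3.4 (The reduction).** *Let $g\le\log n$, $1+g2^w\le d$, $|x|+gh\le1$, $1\le m\le n$ and*
$$0<\varepsilon\le\frac{|\Delta_g(f;x,h)|}{2^{g+3}m}.$$
*If $\mathsf{KS}_f(n,d,\varepsilon)$ can be solved in time $T$, then, given these parameters, $\mathsf{OV}_{n,gw}$ can be solved in time $(n/m)\,2^g(T+nd)(\log n)^{O(1)}$.*

*Proof idea.* Let $\sigma_t$ indicate orthogonality in block $t$. The product of the tables then indicates orthogonality, and all other pairs cancel exactly. We process $m$ keys at a time. Appendix B gives the details. □

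With $w=\lfloor\Lambda\rfloor$, an instance of dimension $c\log n$ has about $cG=o(\log n)$ blocks. The factor $2^g$ is then $n^{o(1)}$, which gives Theorem A(ii).

### 3.3 Fixed kernels

In the three parts of Theorem B, the relevant degrees are $\Theta(\log n)$, $\Theta(\log n/\log\log n)$ and an arbitrarily slowly growing function of $n$. At these degrees, an inverse polynomial error means $E_g\ge2^{-O(g)}$, $E_g\ge g^{-O(g)}$ and $E_g>0$, respectively. Imported Theorem 2.6 translates the first two conditions into classes of functions.

For radial kernels the vectors must also be short. We achieve this by subdividing the step of the finite difference, which loses a factor $n^{O(1)}$ in the precision.

## 4 Softmax in every dimension

For the exponential the finite difference is explicit:
$$\Delta_g(\exp;x,h)=e^x(2\sinh h)^g\ge e^x(2h)^g.\tag{2}$$
With $g\approx tG$ and $h=\Theta(\min\{1,W/g\})$ we get $h^g\ge n^{-t\theta-o(1)}$. For $\theta>0$ this matches the error of the Taylor polynomial. Balancing $n^t$ moments against $n^{2(\beta-t\theta)}$ samples gives $t=2\beta/(1+2\theta)$.

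When $\kappa>0$, the lower bound must also gain a factor $e^W$. We add the gap embedding of Imported Theorem 2.7 to the logits of (1). The gap makes an orthogonal pair heavy, and the finite difference cancels the other pairs. Appendix C proves Theorem C.

## 5 The exact memory exponent

For memory we take the tables $\sigma_t=(-1)^{\langle a_t,b_t\rangle}$. Their product is the Walsh–Hadamard matrix $H$, so a summary yields noisy values of $Hv$.

**Lemma 5.1 (Reconstruction).** *Fix the keys, and let the values be determined by $F$ vectors $v_u\in\{-1,1\}^M$, where $M$ is a power of two. Suppose that $\varepsilon$-approximate answers to $n^2$ fixed queries determine every entry of every $Hv_u$ within $\sqrt M/4$. Then every summary has size $\Omega(FM/\log n)$.*

*Proof.* Keep $O(\log n)$ independent summaries and take medians, so that all answers are correct with probability at least $1/2$. Fix the randomness so that this holds for half of the inputs.

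The matrix $H/\sqrt M$ is orthogonal. Applying $H^{-1}$ to the estimates therefore gives each $v_u$ with squared Euclidean error at most $M/16$. Taking signs recovers all but $FM/16$ of the bits. A Hamming ball of this radius has at most $2^{FM/2}$ points, so the summaries together have at least $FM/2-1$ bits. □

Two features make this tight. The lemma tolerates noise of order $\sqrt M$, which produces the square in $(E_g/\varepsilon)^2$. Also, $g$ blocks support a Hadamard matrix of order about $(d/g)^g$, which equals $R_g$ up to a factor $2^{O(g)}$. Appendix D proves Theorem D.

## 6 What satisfiability gives

CNF-SETH provides OV instances of polylogarithmic dimension, which have too many blocks for Proposition 3.4. We replace the blocks by $O(\log n)$ random parity tests and count modulo a power of two, as in the OV algorithms of [AWY15, CW16]. The factors are now integers, and we extract their product from the exponential by extrapolation. Appendix E proves Theorem E. The reduction has no large logit gap, so the barrier of [Li26, Corollary 5.7] does not apply.

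## 7 Related work and open problems

**Kernel sums.** Aggarwal and Alman [AA22] determined the approximate degree of the exponential and applied it to Gaussian kernel sums. Their work underlies [AS23]. Gupta et al. [GHS+26] treat small dimension with large entries, which we do not consider. Haverbeck et al. [HAPM+26] prove hardness for bounded entries at constant precision.

**Open Problem 1 (The factor two).** For $\theta=0$, is the time exponent $1+\min\{1,\kappa+2\beta\}$? Our reduction must resolve the contribution of a single key, whereas Lemma 5.1 tolerates the noise of a random sum.

**Open Problem 2 (Polynomially many monomials).** For fixed $\beta$ and $0<\theta<\infty$, is softmax attention always truly subquadratic? Here the Taylor polynomial has $n^{O(1)}$ monomials. Theorem C(ii) does not exclude a saving that depends on $\beta$ and $\theta$, because $c$ depends on $\gamma$.

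## A Roadmap of the appendix

Appendices B to E contain the proofs for Sections 3 to 6, written as numbered steps. Three conventions apply throughout.

- The size $n$ is sufficiently large.
- Every call to an assumed algorithm is repeated $O(\log n)$ times and coordinatewise medians are taken. We may therefore assume that all calls are accurate.
- The symbol $c$ denotes the constant of Hypothesis 2.3 for $\gamma/2$. OV vectors are padded with zeros to length $gw$.

## B Proofs for Section 3

### B.1 Proof of Proposition 3.4

⟨1⟩1. LET: $\Delta=\Delta_g(f;x,h)$, $\sigma_t(a_t,b_t)=\mathbf 1[a_t\perp b_t]$ and $r=\lfloor n/m\rfloor\ge n/(2m)$. Split the second list into at most $2n/m$ groups of size at most $m$. For each group and each $s$, build an instance with the queries $q_{a,s}$ of (1) and with $r$ copies of $k_b$, of value $1$, for each $b$ in the group. Fill up to $n$ keys with further copies of value $0$.

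⟨1⟩2. Fix a group, and let $N_a$ count the orthogonal partners of $a$ in it. The exact outputs $S_{a,s}$ satisfy $\sum_s\pi(s)S_{a,s}=(r/n)\Delta N_a$.

PROOF: All logits lie in $[x-gh,x+gh]\subseteq[-1,1]$. Apply Lemma 3.2 to each key.

⟨1⟩3. The same combination of the computed outputs has absolute value at most $2^g\varepsilon$ if $N_a=0$, and at least $3\cdot2^g\varepsilon$ otherwise.

PROOF: Its error is at most $2^g\varepsilon$, and $(r/n)|\Delta|\ge|\Delta|/(2m)\ge4\cdot2^g\varepsilon$.

⟨1⟩4. Q.E.D.

PROOF: Step ⟨1⟩3 decides OV. There are at most $2^{g+1}n/m$ instances, each of $O(nd)$ numbers. □

### B.2 Proof of Theorem A(ii)

⟨1⟩1. LET: $C=2c$ and $M=\min\{n,E_{CG}(f)/\varepsilon\}$. ASSUME: an algorithm has time $T<n^{1-\gamma}M$ for infinitely many $n$. For these $n$ we have $M>n^\gamma$, because $T\ge n$.

⟨1⟩2. LET: $w=\lfloor\Lambda\rfloor$ and $g=\lceil\lceil c\log n\rceil/w\rceil$. Then $g=(c+o(1))G\le CG$, $2^g=n^{o(1)}$ and $g2^w=o(d)$.

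PROOF: Both $\Lambda$ and $G$ tend to infinity, $G=o(\log n)$, and $2^w\le d/\log n$.

⟨1⟩3. Proposition 3.4 applies with $m=\lfloor M/2^{g+6}\rfloor=Mn^{-o(1)}$.

PROOF: We have $E_{g-1}\ge E_{CG}\ge M\varepsilon$. Lemma 3.3 gives $x,h$ with $|\Delta_g|\ge M\varepsilon/8\ge2^{g+3}m\varepsilon$.

⟨1⟩4. Q.E.D.

PROOF: With the parameters as advice, OV is solved in time $(n/M)Tn^{o(1)}\le n^{2-\gamma+o(1)}$ for infinitely many $n$. This contradicts LDOV\*. □

### B.3 Proof of Theorem B

⟨1⟩1. The three upper bounds hold.

PROOF: We use Proposition 3.1 and Imported Theorem 2.6.

- In (a), take $g=\lfloor t\log n\rfloor$. Then $R_g\le(e(C+t)/t)^{t\log n}\le n^{\eta/2}$ for small $t$, and $E_g=2^{-\omega(g)}=n^{-\omega(1)}$.
- In (b), take $g=\lfloor t\log n/\log\log n\rfloor$ with small $t$. Then $R_g\le(d+1)^g\le n^{tC+o(1)}$, and $E_g=g^{-\omega(g)}=n^{-\omega(1)}$.
- In (c), take $g=\deg f$.

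⟨1⟩2. For a lower bound it suffices to find, for infinitely many $n$, parameters with
$$gw\ge\lceil c\log n\rceil,\qquad 1+g2^w\le d,\qquad 2^g\le(2n)^{\gamma/4},\qquad E_{g-1}\ge2^{g+6}n\varepsilon.$$

PROOF: By Lemma 3.3 and Proposition 3.4 with $m=n$, an $O(n^{2-\gamma})$ algorithm would solve OV in time $n^{2-3\gamma/4+o(1)}$.

⟨1⟩3. Such parameters exist in (a).

PROOF: There is $K>0$ with $E_{g-1}\ge2^{-Kg}$ for infinitely many $g$. For these $g$ take $w=\lceil4c(K+1)/\gamma\rceil$ and $n=2^{\lfloor gw/c\rfloor}$. Then $2^{(K+1)g}\le(2n)^{\gamma/4}$ and $g2^w=O(\log n)$. So $\varepsilon=n^{-1-\gamma}$ suffices.

⟨1⟩4. Such parameters exist in (b).

PROOF: There is $K$ with $E_{g-1}\ge g^{-Kg}$ for infinitely many $g$. Take $w=\lfloor(C-1)\log g\rfloor$ and $n=2^{\lfloor gw/c\rfloor}$. Then $\log n=\Theta(g\log g)$. Hence $2^g=n^{o(1)}$, $g^{Kg}=n^{O(1)}$ and $1+g2^w\le1+g^C\le(\log n)^C$.

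⟨1⟩5. Such parameters exist in (c).

PROOF: All $E_g$ are positive. Let $g=g(n)\le\log\log n$ tend to infinity so slowly that $E_{g-1}\ge n^{-\gamma/2}$. Take $w=\lceil\lceil c\log n\rceil/g\rceil$ and $d=1+g2^w=n^{o(1)}$.

⟨1⟩6. The theorem holds for radial kernels, where $f$ is defined on $[0,1]$.

⟨2⟩1. The upper bounds carry over.

PROOF: $2\|q-k\|^2-1$ is an inner product in dimension $d+2$.

⟨2⟩2. If $f$ lies outside one of the three classes, so does its restriction to some interval $I=[\alpha,1-\alpha]$ with $0<\alpha\le1/4$.

PROOF: Otherwise the extensions from these intervals coincide, by the identity theorem. By continuity they agree with $f$ on $[0,1]$.

⟨2⟩3. Choose $n,g,w$ as in ⟨1⟩3–⟨1⟩5 for this restriction. There are $x,h$ with $[x-gh,x+gh]\subseteq I$, $gh2^w\le\alpha/5$ and $|\Delta_g(f;x,h)|\ge n^{-O(1)}$.

PROOF: Imported Theorem 2.5 gives a difference inside $I$ of size $n^{-O(1)}$, with some half-step $h_0\le1/g$. Let $L=\lceil5\cdot2^w/\alpha\rceil$. A first difference is a sum of $L$ shifted first differences whose step is $L$ times smaller. So our difference is a sum of $L^g$ differences inside $I$ with $h=h_0/L$. Take the largest. In all three cases $gw=O(\log n)$, so $L^g=n^{O(1)}$.

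⟨2⟩4. The numbers $x+h\sum_ts_t\sigma_t(a_t,b_t)$ are squared distances within a set of squared diameter at most $1-\alpha$.

PROOF: Let $\rho=\sqrt{h/2}$. Replace (1) by
$$q_{a,s}=\big(y_a,(-\rho s_t\sigma_t(a_t,z))_{t,z}\big),\qquad k_b=\big(0,(\rho\mathbf 1[z=b_t])_{t,z}\big),$$
where $y_a\ge0$ and $y_a^2=x-\rho^2\big(g+\sum_{t,z}\sigma_t(a_t,z)^2\big)$. The subtracted term is at most $gh2^w\le\alpha/5<x$, so $y_a$ exists. Expanding $\|q_{a,s}-k_b\|^2$ gives the stated number, which lies in $I$. Two queries, or two keys, have squared distance at most $3\alpha/5$.

⟨2⟩5. Q.E.D.

PROOF: By Hölder continuity, rounding the coordinates to $O(\log n)$ bits changes the sums by less than any prescribed inverse polynomial. The proof of Proposition 3.4 then applies with $m=n$, at some polynomial precision.

⟨1⟩7. Q.E.D., by ⟨1⟩1–⟨1⟩6. □

## C Proof of Theorem C

⟨1⟩1. Part (i) holds, and the algorithm gives a summary of size $n^{\mu+o(1)}$.

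PROOF: If $\mu=1$, keep all keys and compute directly. If $\mu<1$ and $\theta=0$, use Imported Theorem 2.8.

Now let $\theta>0$, so that $W=o(\log n)$. Increase $W$ to the least power of two that is at least $\max\{W,1/n\}$; this preserves $\theta$. Subtract $k_1$ from all keys and divide the queries by $W$. The output becomes a ratio of two kernel sums for $f(x)=e^{W(x-1)}$. The denominator is at least $e^{-2W}$, so precision $\varepsilon e^{-2W}/4=n^{-\beta-o(1)}$ suffices for both.

For $g=\lfloor tG\rfloor$, the Taylor polynomial has error at most $(eW/(g+1))^{g+1}$. If $\theta<\infty$, then
$$\log\frac{g+1}{eW}\ge\log\frac{\log n}{W}-\log\Lambda-O(1)=(\theta-o(1))\Lambda,$$
so the error is at most $n^{-t\theta+o(1)}$. Apply the algorithm of Proposition 3.1 to this polynomial with $t=2\beta/(1+2\theta)$. If $\theta=\infty$, the error is $n^{-\omega(1)}$ for every $t>0$, and we let $t$ tend to zero slowly.

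⟨1⟩2. For (ii), LET: $\nu=\min\{1,\kappa+\beta-c\theta\}$. ASSUME: an algorithm has time $O(n^{1+\nu-\gamma})$. Then $\nu\ge\gamma$, since it writes $n$ outputs.

⟨1⟩3. LET: $w,g$ be as in step ⟨1⟩2 of Appendix B.2, and let $\delta=\gamma/16$. Apply Imported Theorem 2.7 with a power of two $\tau\ge1/\delta$. Choose $\lambda\ge0$ with
$$(1-\delta)\kappa\ln n-1\le\lambda\le(1-\delta)\kappa\ln n$$
such that $\lambda/T_0$ is dyadic. Let $h$ be the largest power of two that is at most $\min\{1,\delta W/(4g)\}$. Then
$$\lambda+2gh\le W,\qquad gh=o(\log n),\qquad h^g\ge n^{-c\theta-o(1)}.$$

PROOF: For large $n$ we have $\lambda\le(1-\delta/2)W$. Also $gh\le g=(c+o(1))G$, and $\log(1/h)\le\log(2+(\log n)/W)+O(1)=(\theta+o(1))\Lambda$.

⟨1⟩4. LET: $m=\lfloor n^{\nu-3\delta}\rfloor$, $r=\lfloor n/(9m)\rfloor$ and $\zeta=\lambda/\tau+gh$. Split the second list into groups of size at most $m$. For each group, each $\psi$ and each $s$, build an instance with one query for each $a$. Each $b$ in the group gives $r$ keys of value $1$ and logit
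$$\lambda u_\psi(a,b)+h\sum_ts_t\mathbf 1[a_t\perp b_t].$$
The remaining keys, at least $8rm$ of them, have value $0$ and logit $\zeta$. This is a valid instance.

PROOF: Concatenate the gap embedding, the table coordinates of (1), and one coordinate for $\zeta$. The dimension is $O(\log n)+g2^w+1\le d$. All logits lie in $[-gh,\lambda+gh]$.

⟨1⟩5. Fix $a$, the group and $\psi$. Let $Z\le ne^\zeta$ be the total weight of the keys of value $0$, and let $o_s$ be the exact outputs. Then
$$Y:=\sum_s\pi(s)\frac{o_s}{1-o_s}=\frac{r(2\sinh h)^g}{Z}\sum_{b\perp a}e^{\lambda u_\psi(a,b)},$$
where $b$ ranges over the group.

PROOF: The number $Zo_s/(1-o_s)$ is the total weight of the keys of value $1$. Apply Lemma 3.2 and (2) with $x=\lambda u_\psi(a,b)$.

⟨1⟩6. If $a$ has no partner in the group, then $Y=0$ and all $o_s\le1/9$. If it has one, then $Y>10\cdot2^g\varepsilon$ for some $\psi$.

PROOF: Without a partner, every logit is at most $\zeta$, which gives the first claim. With a partner, some $\psi$ gives $Y\ge2^gh^ge^{\lambda-\zeta}/(18m)$. By ⟨1⟩3,
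$$h^ge^{\lambda-\zeta}/\varepsilon\ge n^{\kappa+\beta-c\theta-2\delta-o(1)}>180m.$$

⟨1⟩7. Part (ii) holds.

PROOF: Report an orthogonal pair if some computed output exceeds $1/3$. Otherwise all exact and computed outputs are at most $4/9$, where $o/(1-o)$ has derivative below $4$. Then each $Y$ is known within $4\cdot2^g\varepsilon$, and we report a pair if some estimate exceeds $5\cdot2^g\varepsilon$. By ⟨1⟩6 the answer is correct.

There are $(n/m)n^{\delta+o(1)}$ calls. The total time is $n^{2-\gamma+4\delta+o(1)}=O(n^{2-\gamma/2})$, which contradicts LDOV.

⟨1⟩8. Part (iii) holds.

PROOF: The spread is at most $2B^2$, so the case $\theta_B=\infty$ follows from (i). Otherwise let $B_0$ be the largest power of two that is at most $\min\{B,\sqrt{\log n}\}$. Repeat ⟨1⟩4–⟨1⟩7 with $\nu=1$, $\lambda=0$, no gap embedding, and $h=B_0^2/d\le1$.

In the normalization $\langle q,k\rangle/d$, the table coordinates have entries in $\{0,\pm B_0\}$. The logit $\zeta=gh$ takes $g$ further coordinates with entries $B_0$. Since $\log(1/h)\le(1+\theta_B+o(1))\Lambda$, we have $h^g\ge n^{-c(1+\theta_B)-o(1)}$. So ⟨1⟩6 holds for $\beta\ge1+c(1+\theta_B)$.

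⟨1⟩9. Q.E.D., by ⟨1⟩1, ⟨1⟩7 and ⟨1⟩8. □

## D Proof of Theorem D

### D.1 General kernels

⟨1⟩1. If $R_g\le n$, then $g<\lceil2G\rceil=o(\log n)$.

PROOF: For $k=\lceil2G\rceil\le\log n$ we have $R_k\ge(d/k)^k\ge2^{\Lambda k}\ge n^2$, and $R_g$ increases with $g$.

⟨1⟩2. There is a summary of size $\Phi n^{o(1)}$.

PROOF: Store the input if $\Phi=n$. Otherwise use ⟨1⟩1 and Proposition 3.1.

⟨1⟩3. For the lower bound we may assume $\Phi\ge2$. LET: $g\ge1$ be least with $R_g>\Phi/2$, and let $w=\lfloor\log((d-1)/g)\rfloor$. Then
$$g=o(\log n),\qquad (E_{g-1}/\varepsilon)^2\ge\Phi/2,\qquad 2^{gw}\ge(8e)^{-g}\Phi/2.$$

PROOF: We have $R_{g-1}\le\Phi/2$. This gives the first claim by ⟨1⟩1, and the second by the definition of $\Phi$. For the third, $2^w\ge d/(4g)$ and $R_g\le(2ed/g)^g$.

⟨1⟩4. LET: $\Delta=\Delta_g(f;x,h)$ be given by Lemma 3.3. Let $M$ be the largest power of two that is at most
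$$\min\{n,\ 2^{gw},\ \Delta^2/(4^{g+3}\varepsilon^2)\}.$$
By ⟨1⟩3, $M\ge\Phi n^{-o(1)}$. We may assume $M\ge1$, since otherwise there is nothing to prove.

⟨1⟩5. For $v\in\{-1,1\}^M$, answers to $2^gM$ queries determine $Hv$ within $\sqrt M/4$.

PROOF: Pad $a,b\in\{0,1\}^{\log M}$ to $gw$ bits, and use (1) with $\sigma_t=(-1)^{\langle a_t,b_t\rangle}$. Take $r=\lfloor n/M\rfloor$ copies of $k_b$ with value $v_b$, and fill up with copies of value $0$. By Lemma 3.2, the signed sum over $s$ of the outputs for $q_{a,s}$ is $(r/n)\Delta(Hv)_a$. So $(Hv)_a$ is known within $2^{g+1}M\varepsilon/|\Delta|\le\sqrt M/4$.

⟨1⟩6. Q.E.D., by ⟨1⟩2 and Lemma 5.1 with $F=1$. □

### D.2 Softmax

The upper bound is step ⟨1⟩1 of Appendix C. For the lower bound we may assume $\theta<\infty$.

⟨1⟩1. LET: $\delta>0$ be small, and put
$$\kappa'=(1-\delta)\kappa,\qquad t=\min\Big\{1-\kappa',\frac{2\beta-3\delta}{1+2\theta}\Big\},$$
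$$F=2^{\lfloor\kappa'\log n\rfloor},\qquad M=2^{\lfloor t\log n\rfloor},\qquad\lambda=\lfloor\ln F\rfloor.$$
Split indices $u\in\{0,1\}^{\log F}$ and $b\in\{0,1\}^{\log M}$ separately into blocks of at most $w=\lfloor\Lambda\rfloor$ bits, with $g$ blocks in total. Let $h$ be the largest power of two that is at most $\min\{1,\delta^2W/(4g)\}$. Then
$$(1+\delta)\lambda+2gh\le W,\qquad gh=o(\log n),\qquad h^g\ge n^{-t\theta-o(1)}.$$

PROOF: For large $n$ we have $(1+\delta)\lambda\le(1-\delta^2/2)W$. Also $g=(\kappa'+t+o(1))G$ and $\log(1/h)\le(\theta+o(1))\Lambda$. Finally $\kappa'\theta=0$.

⟨1⟩2. LET: $c_u\in\{-1,1\}^L$ satisfy $|\langle c_u,c_{u'}\rangle|\le\delta L$ for $u\ne u'$, where $L=O(\delta^{-2}\log n)$ is a power of two. Random vectors have this property. Take $r=\lfloor n/(FM)\rfloor$ copies of a key $(u',b)$ with value $v_{u'}(b)\in\{-1,1\}$, and fill up with zero keys of value $0$. The query $(u,a,s)$ gives this key the logit
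$$\lambda\langle c_u,c_{u'}\rangle/L+h\sum_{j=1}^gs_j\sigma_j.$$
On a block of $u$, the table $\sigma_j$ indicates that $u$ and $u'$ agree there. On a block of $b$, it is $(-1)^{\langle a_j,b_j\rangle}$. The dimension is at most $L+g2^w\le d$, and the spread is at most $W$ by ⟨1⟩1.

⟨1⟩3. The softmax denominators do not depend on the values, and they are at most $7rMe^{(1+\delta)\lambda+gh}$.

PROOF: A denominator is at most $e^{gh}(rMe^\lambda+ne^{\delta\lambda})$, and $n\le2rFM\le2rMe^{\lambda+1}$.

⟨1⟩4. The answers determine every $(Hv_u)_a$ within $\sqrt M/4$.

PROOF: Multiply each answer by its denominator and take the signed sum over $s$. By Lemma 3.2 and (2), the exact result is $re^\lambda(2\sinh h)^g(Hv_u)_a$. By ⟨1⟩3, the error in $(Hv_u)_a$ is at most $\eta=7\varepsilon Me^{\delta\lambda+gh}/h^g$. Finally,
$$\eta^2/M\le n^{t(1+2\theta)-2\beta+2\delta+o(1)}\le n^{-\delta+o(1)}.$$

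⟨1⟩5. Q.E.D.

PROOF: There are $2^gFM\le n^2$ queries. Lemma 5.1 gives size $n^{\kappa'+t-o(1)}$, and $\kappa'+t\to\mu$ as $\delta\to0$. □

## E Proof of Theorem E

⟨1⟩1. LET: $D=(\log n)^{O(1)}$ be such that $\mathsf{OV}_{n,D}$ has no $O(n^{2-\gamma/2})$ algorithm. Let $w=\lceil100/\gamma\rceil$, $g=\lceil24(\log n)/w\rceil$ and $k=gw$. Choose independent uniform sets $I_1,\dots,I_k\subseteq[D]$, and put
$$M_j(a,b)=1+\sum_{i\in I_j}a_ib_i,\qquad X_a=\sum_b\prod_{j=1}^kM_j(a,b).$$

⟨1⟩2. With high probability, for all $a$, the residue of $X_a$ modulo $2^{\lceil k/4\rceil}$ is the number of orthogonal partners of $a$.

PROOF: An orthogonal pair contributes $1$. For any other pair, the factors are even independently with probability $1/2$. Fewer than $k/4$ of them are even with probability at most $e^{-k/8}\le n^{-4}$. The modulus exceeds $n$.

⟨1⟩3. LET: $P_1,\dots,P_g$ be the products of $w$ consecutive factors $M_j$. Each $P_t$ is an inner product of Boolean vectors of dimension $U=(D+1)^w$. Choose $C$ so that the dimension $d$ at size $2n$ is at least $gU$. Let $J=g+\lceil\log n\rceil$, let $y$ be the largest power of two that is at most $1/(8JU)$, and let $z=y/d$. Define
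$$\xi_a(x)=\sum_b\prod_{t=1}^g\int_0^{P_t(a,b)}e^{xu}\,du,$$
so that $\xi_a(0)=X_a$.

⟨1⟩4. The values $\xi_a(z),\dots,\xi_a(Jz)$, each known within $2^{-J-3}$, determine $X_a$.

PROOF: Since $JzgU\le1$, we have $|\xi_a^{(J)}|\le enU^g(gU)^J$ on $[0,Jz]$. Hence
$$\Big|\sum_{j=0}^J(-1)^j\binom Jj\xi_a(jz)\Big|\le enU^g(zgU)^J\le enU^g(8U)^{-J}\le\tfrac14.$$
The errors add at most $1/8$, and $X_a$ is an integer.

⟨1⟩5. These values follow from $J2^g$ attention calls at precision $n^{-O(\log\log n)}$.

PROOF: Expanding $\prod_t(e^{jzP_t}-1)$ gives
$$\xi_a(jz)=(jz)^{-g}\sum_{T\subseteq[g]}(-1)^{g-|T|}S_{a,j,T},\qquad S_{a,j,T}=\sum_b\exp\Big(jz\sum_{t\in T}P_t(a,b)\Big).$$
The exponents lie in $[0,1]$. They are logits $\langle q,k\rangle/d$ with query entries in $\{0,jy\}\subseteq[0,1]$ and Boolean keys.

Give these keys value $0$, add $n$ zero keys of value $1$, and add $n$ zero queries. The output for $a$ is $n/(n+S_{a,j,T})\ge1/4$. So precision $\varepsilon$ gives $S_{a,j,T}$ within $32n\varepsilon$. It suffices to have $32n\varepsilon\le z^g2^{-g-J-3}$, and the right side is $n^{-O(\log\log n)}$.

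⟨1⟩6. Q.E.D.

PROOF: We have $J2^g\le n^{\gamma/4}$. An $O(n^{2-\gamma})$ attention algorithm would therefore solve $\mathsf{OV}_{n,D}$ in time $n^{2-3\gamma/4+o(1)}$, contrary to ⟨1⟩1. □
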